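\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Weps}{\mathcal{W}^{\eps}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Weak Calibration Needs Exponentially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hazan and Kakade ruled out polynomial time weak calibration, assuming
$PPAD\not\subseteq RP$. We prove an exponential lower bound with no assumption
and find its exponent: with $d$ outcomes, $(1/\eps)^{(1-\alpha/2+o(1))d}$ rounds
are necessary and sufficient to reach a weak calibration rate $\alpha<1$ at
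precision $\eps$. For all larger rates below the trivial value $2$, we determine
the exponent within a factor of two.
\end{abstract}

\section{Introduction}

Each evening a forecaster assigns probabilities to $d$ kinds of weather. She is
\emph{calibrated} if the days that received a given forecast turn out, on
average, as that forecast said \cite{Daw82}. Foster and Vohra \cite{FV98} showed
that a randomized forecaster can be calibrated on every sequence of outcomes.
Kakade and Foster \cite{KF08} removed the randomness by pooling forecasts that
lie within a distance $\eps$ of one another in a continuous way. This is
\emph{weak calibration}. Their algorithm needs $(1/\eps)^{O(d)}$ rounds.

Whether calibration can be achieved efficiently was asked in \cite{AM11}. Hazan
and Kakade \cite{HK12} reduced the computation of Nash equilibria to weak
calibration at a precision that is polynomially small in $d$. They concluded
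that a rate of $\eps^c$ cannot be reached in time polynomial in $d$ and
$1/\eps$ unless $PPAD\subseteq RP$. They left open how many rounds are needed
when computation is free, for both weak and strong calibration.

For randomized forecasters this question is now well understood. Peng
\cite{Pen25} showed that $d^{\tilde O(1/\alpha^2)}$ rounds suffice for error
$\alpha$, and that no bound polynomial in both $d$ and $1/\alpha$ is possible.
Sharper bounds followed \cite{FGMS25,FM26,Tan26}. By a result of Zou, reported
in \cite{Tan26}, the answer in high dimension is $d^{(2+o(1))/\alpha}$. A weakly
calibrated forecaster can be turned into a randomized one by rounding, so these
lower bounds already exclude polynomial time weak calibration unconditionally.
At any fixed rate, however, they are only polynomial in $d$.

We show that the true cost of weak calibration is exponential in $d$, even at
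constant precision and even for a rate that is barely better than the trivial
value $2$. Let $T^*(d,\eps,\alpha)$ be the least number of rounds in which a
deterministic forecaster can guarantee a weak calibration rate of $\alpha$ at
precision $\eps$. Theorem~\ref{thm:main} has the following consequence.

\begin{Cor}\label{cor:intro}
For every fixed $\alpha\in(0,1)$,
\[
T^*(d,\eps,\alpha)=(1/\eps)^{(1-\alpha/2+o(1))\,d}.
\]
For every fixed $\alpha\in[1,2)$,
\[
(1/\eps)^{(\frac12(1-\alpha/2)-o(1))\,d}\ \le\ T^*(d,\eps,\alpha)\ \le\
(1/\eps)^{(1-\alpha/2+o(1))\,d}.
\]
The lower bounds also hold for the total running time.
\end{Cor}

Here $o(1)$ tends to zero as $d\to\infty$ and $\eps\to0$, with no relation
required between the two. The statement therefore covers both a small constant
precision and the polynomially small precision of \cite{HK12}. It also separates
deterministic from randomized forecasting under a single error measure. Indeed,
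the weak calibration rate of a sequence of forecasts is at most its $\ell_1$
calibration error, so Peng's forecaster reaches any fixed expected rate in
polynomially many rounds, at every precision.

The closest techniques come from the query complexity of fixed points. That a
weakly calibrated forecaster must find approximate fixed points is the idea of
\cite{KF08,HK12}. Hirsch, Papadimitriou and Vavasis \cite{HPV89} hid a fixed
point, in the $\ell_\infty$ norm, at the end of a long path that grows with the
queries. Rubinstein \cite{Rub16} routed such a path through an error-correcting
code and obtained hardness in an averaged norm. We regard a bound of
$2^{\Omega(d)}$ rounds, for some small unspecified constant rate and precision,
as implicit in the combination of \cite{HK12} and \cite{Rub16}. Gao, Roghani,
Rubinstein and Saberi \cite{GRRS24} nested rescaled hard instances to show that
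even three colors of a Sperner coloring are hard to find together, at a
precision that is exponentially small in the dimension. We use paths, codes and
nesting as well. The new ingredient is a shift of the path that depends on the
query. It allows a list-decodable code to replace a code of large distance, and
this is what yields the exact exponent.

\section{Calibration}\label{sec:calibration}

We follow the definitions of \cite{HK12}. Throughout, $\|\cdot\|$ is the
$\ell_1$ norm, $\Delta_d$ is the set of distributions on $[d]=\{1,\dots,d\}$,
and $\one$ is the all-ones vector. We write $x(i)$ for a coordinate of $x$ and
$x(E)=\sum_{i\in E}x(i)$. Also $a_+=\max\{a,0\}$ and $\clip(a)=\min\{a_+,1\}$.

In round $t$ a deterministic forecaster $\A$ announces $p_t\in\Delta_d$, as a
function of the earlier outcomes. It then observes an outcome
$X_t\in\{e_1,\dots,e_d\}$. The forecaster may know the horizon $T$.

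Fix a triangulation of $\Delta_d$ with vertex set $V$. For $p\in\Delta_d$, let
$\omega_v(p)$ be the barycentric weight of $v$ in a cell containing $p$, and $0$
if $v$ is not a corner of that cell. The family $\Weps=\{\omega_v\}_{v\in V}$
has \emph{precision} $\eps$ if every cell has diameter less than $\eps$. These
test functions are continuous and nonnegative, and they satisfy
\begin{equation}\label{eq:local}
\sum_{v\in V}\omega_v(p)=1,\qquad
\omega_v(p)>0\ \Longrightarrow\ \|p-v\|\le\eps .
\end{equation}
Our lower bound uses only nonnegativity and \eqref{eq:local}.

\begin{Def}
The weak calibration rate of $\A$ on the sequence $X_{1:T}$ is
\[
C_T(X_{1:T},\A,\Weps)=\frac1T\sum_{v\in V}
\Big\|\sum_{t=1}^T\omega_v(p_t)(p_t-X_t)\Big\| .
\]
We let $T^*(d,\eps,\alpha)$ be the least $T\ge1$ for which some triangulation at
precision $\eps$ and some deterministic forecaster have $C_T\le\alpha$ on every
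sequence.
\end{Def}

By \eqref{eq:local}, every forecaster has $C_T\le2$.

\section{Main Result}

We first recall the theorem that we strengthen. We then describe our adversary
and state its guarantee.

\subsection{The reduction from Nash equilibria}

Suppose that a forecaster on $d^2$ outcomes guarantees a rate $F$ after $T$
rounds, at a precision $\eps<1/d^3$, where $d>2$. The main theorem of
\cite{HK12} uses it to find a $(4F+22d\eps^{1/3})$-Nash equilibrium of a
$d\times d$ game, with probability greater than $1/2$. In that reduction, the
outcomes are drawn from a smoothed best response to the forecast.

Approximate equilibria of constant accuracy can be found in quasi-polynomial
time \cite{LMM03}, so bimatrix games cannot give an exponential bound at a
constant rate. We replace the best response by a response that is built during
play. Our proofs do not rely on the theorem of \cite{HK12}.

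\subsection{An adversary for weak calibration}

For $x\in[0,1]^d$, let $\fr(x)=\{i:0<x(i)<1\}$ be its set of \emph{fractional}
coordinates. Algorithm~\ref{alg} first records, in a soft way, which outcomes
have forecast probability noticeably above $1/d$. It passes this vector through
$n$ \emph{halving procedures}, defined in Section~\ref{sec:halving}. Each of
them roughly halves the allowed number of fractional coordinates, and is
Lipschitz on the inputs it receives. The result determines a distribution $r_t$
on a small set of outcomes that the forecaster considers unlikely.

\begin{algorithm}[t]
\caption{An adversary for the forecaster $\A$}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\A$ and $\Weps$; parameters $n,m,\eta$ and $q_1,\dots,q_n$.
\STATE {\bf Initialize:} Set $M=\eta d/2$. For $l=1,\dots,n$, start a halving
procedure $\mathcal H_l$ with parameters $\eta$, $q_l$ and
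$\mu_l=2^{n-l}m+4\eta$.
\FOR{$t=1,\dots,T$}
\STATE Receive $p_t$ from $\A$ and set
$x_t^0(i)=\clip\big((d\,p_t(i)-1-\eta)/\eta\big)$ for all $i$.
\STATE For $l=1,\dots,n$, let $x_t^l$ be the answer of $\mathcal H_l$ to
$x_t^{l-1}$.
\STATE Set $s_t=\one-x_t^n$ and
$r_t(i)=\frac1M\min\big\{s_t(i),\,\big(M-\sum_{k<i}s_t(k)\big)_+\big\}$.
\STATE For each $v$ with $\omega_v(p_t)>0$ for the first time, set
$E_v=\supp r_t$.
\STATE Play $X_t=e_i$, where $i$ maximizes $\sum_{v:\,i\in E_v}\omega_v(p_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:main}
Let $\alpha\in(0,2)$ and $\kappa=1-\alpha/2$. Let $n\ge1$ be the least integer
with $2^n\kappa>1$, and let $b=2-2^{1-n}$. For every $\gamma>0$ there are $d_0$
and $\eps_0>0$, depending only on $\alpha$ and $\gamma$, such that the following
hold for all $d\ge d_0$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item If $1\le T\le(1/\eps)^{(\kappa/b-\gamma)d}$, then for every triangulation
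at precision $\eps$ and every deterministic forecaster $\A$ there is a sequence
with $C_T(X_{1:T},\A,\Weps)>\alpha$.
\item There are a triangulation at precision $\eps$ and a deterministic
forecaster $\A$ with $C_T(X_{1:T},\A,\Weps)\le\alpha$ for every
$T\ge(1/\eps)^{(\kappa+\gamma)d}$ and every sequence.
\end{enumerate}
\end{Thm}

\begin{proof}[Proof of Corollary~\ref{cor:intro}]
If $\alpha<1$, then $\kappa>1/2$, so $n=1$ and $b=1$. For every $\alpha$ we have
$b<2$. Since $\gamma$ is arbitrary, the bounds on $T^*$ follow. Each round takes
at least one step of computation.
\end{proof}

\section{Analysis}

The analysis has four parts. We first show that a slowly varying response,
supported on unlikely outcomes, forces a large rate. We then build a path of
words, and from it the halving procedure. The last part gives the forecaster for
the upper bound.

\subsection{Responses and the calibration rate}

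The next lemma is a version, for individual sequences, of the link between
calibration and fixed points in \cite{HK12}.

\begin{Lem}\label{lem:response}
Consider a run of Algorithm~\ref{alg}. Suppose that $r_t\in\Delta_d$ and
$p_t(\supp r_t)\le a$ for all $t$, and that $\|r_t-r_u\|\le\eta$ whenever
$\|p_t-p_u\|\le2\eps$. Then $C_T\ge2(1-a)-\eta-2\eps$.
\end{Lem}

\begin{proof}
Suppose $\omega_v(p_t)>0$, and let $u\le t$ be the round in which $E_v$ was set.
By \eqref{eq:local}, $\|p_t-p_u\|\le2\eps$. Two distributions differ on any set
by at most half of their $\ell_1$ distance. Hence
\[
p_t(E_v)\le a+\eps,\qquad r_t(E_v)\ge1-\eta/2 .
\]
A maximum over $i$ is at least an average over $i\sim r_t$, so the choice of
$X_t$ gives
\[
\sum_v\omega_v(p_t)X_t(E_v)\ \ge\ \sum_v\omega_v(p_t)r_t(E_v)\ \ge\ 1-\eta/2 .
\]
A vector $w$ whose coordinates sum to zero has $\|w\|\ge2w(E)$ for every $E$.
Therefore
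\[
C_T\ \ge\ \frac2T\sum_{t=1}^T\sum_v\omega_v(p_t)\big(X_t(E_v)-p_t(E_v)\big)
\ \ge\ 2(1-\eta/2-a-\eps).\qedhere
\]
\end{proof}

\subsection{A list-decodable path}

Let $Q$ be an alphabet of size $q$, and let $\mu>0$. Two words in $Q^d$ are
\emph{close} if they agree in more than $\mu d$ coordinates. The \emph{segment}
from $y$ to $y'$ is the list of $d+1$ words that take their first $i$
coordinates from $y'$ and the rest from $y$, for $i=0,\dots,d$. A segment
\emph{meets} $w$ if one of its words is close to $w$.

Below, inputs are \emph{adaptive} if each of them may depend on everything that
has happened before it is presented. Part (ii) of the next lemma adapts the
random coding argument for list decoding; see \cite{Eli91}.

\begin{Lem}\label{lem:path}
Let $0<\eta<1$, $\mu>\eta$, $q\ge64^{2/\eta}$ and $T\le q^{(\mu-\eta)d}$. Words
$w_1,\dots,w_T$ are presented adaptively. There is a randomized rule that picks
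a word $y_0$ at the outset, and a word $y_t$ after seeing $w_t$, with the
following properties. Here segment $t$ runs from $y_{t-1}$ to $y_t$.
\begin{enumerate}
\item[(i)] The word $y_t$ is not close to $w_t$, and no segment $u>t$ meets
$w_t$.
\item[(ii)] With probability at least $1-\eta$, no word of $Q^d$ is met by more
than $4/\eta$ of the $T$ segments.
\end{enumerate}
\end{Lem}

\begin{proof}
A uniform word is close to a fixed $w$ with probability at most $2^dq^{-\mu d}$.
If $y,y'$ are independent and uniform, then each word of their segment is
uniform. Since $d+1\le2^d$, this segment meets $w$ with probability at most
$\beta=4^dq^{-\mu d}$. By the assumptions on $q$ and $T$,
\begin{equation}\label{eq:beta}
\beta T\le(4q^{-\eta})^d\le\tfrac1{16}\,q^{-\eta d/2}.
\end{equation}

Call $y$ \emph{$t$-free} if the segment from $y$ to a uniform word meets one of
$w_1,\dots,w_t$ with probability at most $1/4$. Every word is $0$-free. By
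\eqref{eq:beta} and Markov's inequality, at least three quarters of all words
are $t$-free.

Draw $y_0$ uniformly. In round $t$, draw $y_t$ uniformly from those $t$-free
words $y$ for which the segment from $y_{t-1}$ to $y$ meets none of
$w_1,\dots,w_{t-1}$. Since $y_{t-1}$ is $(t-1)$-free, at least half of all words
qualify. A $t$-free word is not close to $w_t$, since otherwise every segment
starting from it would meet $w_t$. This proves (i).

Given the entire past, each $y_t$ takes any one value with probability at most
$2q^{-d}$. So, given everything before $y_{t-1}$ is drawn, segment $t$ meets a
fixed $w$ with probability at most $4\beta$. Let $k=\lceil2/\eta\rceil$. It
follows that $k$ given segments, no two of them consecutive, all meet $w$ with
probability at most $(4\beta)^k$. Since $4/\eta>2k-2$, any set of more than
$4/\eta$ segments contains $k$ such segments. By a union bound and
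\eqref{eq:beta}, the event in (ii) fails with probability at most
\[
q^d(4\beta T)^k\le q^d\,4^{-k}q^{-\eta dk/2}\le4^{-k}\le\eta.\qedhere
\]
\end{proof}

\subsection{The halving procedure}\label{sec:halving}

A continuous map of the cube that sends every face into itself is onto, so it
cannot push the cube into its low-dimensional faces. The next lemma shows that
such a map can nevertheless be imitated on exponentially many adaptive inputs.

\begin{Lem}\label{lem:halving}
Let $\eta,\mu,q,T$ be as in Lemma~\ref{lem:path}, let $d\ge8/\eta$, and let
$K=5\cdot10^4/\eta^4$. Points $x_1,\dots,x_T\in[0,1]^d$ with
$|\fr(x_t)|\le2\mu d$ are presented adaptively. There is a randomized procedure
that answers each $x_t$ at once with a point $\hat x_t\in[0,1]^d$, such that:
\begin{enumerate}
\item[(a)] $\hat x_t(i)=x_t(i)$ for all $i\notin\fr(x_t)$;
\item[(b)] $|\fr(\hat x_t)|\le(\mu+4\eta)d$;
\item[(c)] with probability at least $1-\eta$, we have
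$\|\hat x_t-\hat x_u\|\le Kq\,\|x_t-x_u\|$ for all $t$ and $u$.
\end{enumerate}
\end{Lem}

The idea is to read each word on the path as a vector of thresholds. Rounding
$x$ against these thresholds leaves fractional only the coordinates that lie
near their threshold. A position on the path is unusable if there are too many
such coordinates. We raise all later thresholds slightly whenever the path
passes close to $x$. Then an unusable position shares none of these coordinates
with any distant position, so only one short stretch of the path can be
unusable. As that stretch begins to fail, the answer moves from the start of the
path to a position behind the stretch, and then slides forward across it. This
last maneuver is modeled on the flow around the path in \cite{HPV89}.

\begin{proof}
Let $Q=\{(k-\frac12)/q:k\in[q]\}$, and let $w_t$ be obtained by rounding each
coordinate of $x_t$ to a nearest element of $Q$. Apply Lemma~\ref{lem:path} to
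these words. Join the segments into one path $z_0,z_1,\dots,z_{Td}$, with
$z_{td}=y_t$. Consecutive words differ in at most one coordinate. Set
\[
W=\lfloor\eta d\rfloor,\qquad L=\frac{16}{\eta^2},\qquad\rho=\frac1{64Lq},
\]
so that $W\ge8$ and $W\ge\eta d/2$. Define a soft count of agreements by
\[
A_\tau(x,\theta)=\frac1d\sum_{i=1}^d
\clip\Big(2-\frac{|x(i)-\theta(i)|}{\tau}\Big).
\]
A coordinate counts fully if $|x(i)-\theta(i)|\le\tau$, and not at all if
$|x(i)-\theta(i)|\ge2\tau$.

\paragraph{The answer.}
If $w_t$ is met by more than $4/\eta$ of the first $t$ segments, the procedure
\emph{gives up} on round $t$ and returns $\hat x_t(i)=\lfloor x_t(i)\rfloor$.
This satisfies (a) and (b). Otherwise write $x=x_t$, and for each position $j$
define
\begin{align*}
a_j&=A_{1/(4q)}(x,z_j), & g_j&=\clip\big((a_j-\mu)/\eta\big),\\
G_j&=\frac1W\sum_{k<j}g_k, & \theta_j&=z_j+8\rho\,G_j\one,\\
f_j&=A_{2\rho}(x,\theta_j), & h_j&=\clip\big((f_j-\mu-2\eta)/\eta\big).
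\end{align*}
Thus $\theta_j$ is the shifted vector of thresholds, and $h_j$ measures how far
position $j$ has failed. The rounding of $x$ at position $j$ is
\[
\Phi_j(i)=\clip\Big(\frac12+\frac{x(i)-\theta_j(i)}{2\rho}\Big).
\]
Define $\Phi_s$ for real $s\in[0,Td]$ by linear interpolation. Let
\begin{gather*}
H=\max_jh_j,\qquad \lambda=\clip(4H-1),\qquad
\lambda_i=\clip(\lambda d-i+1),\\
\sigma=\max\big(\{0\}\cup\{\,j+1-8W(1-h_j):h_j>0\,\}\big).
\end{gather*}
The answer is
\[
\hat x(i)=(1-\lambda_i)\,\Phi_0(i)+\lambda_i\,\Phi_\sigma(i).
\]
Each $\lambda_i$ is nondecreasing in $\lambda$, their sum is $\lambda d$, and at
most one of them is fractional.

These formulas refer to the whole path, but they can be evaluated in round $t$.
Indeed, $|x(i)-z_j(i)|<1/(2q)$ implies $w_t(i)=z_j(i)$, so $a_j>\mu$ only if
$z_j$ is close to $w_t$. By Lemma~\ref{lem:path}(i), $a_j\le\mu$ for all
$j\ge td$. As we did not give up, at most $(4/\eta)(d+1)\le LW$ of the $g_j$ are
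nonzero. Hence $G_j\le L$, and every shift $8\rho G_j$ lies in $[0,1/(8q)]$. Let
\[
B_j=\{i:|x(i)-\theta_j(i)|<4\rho\}.
\]
Each $i\in B_j$ satisfies $|x(i)-z_j(i)|<1/(4q)$. Therefore
\begin{equation}\label{eq:near}
B_j\subseteq\fr(x),\qquad f_j\le|B_j|/d\le a_j .
\end{equation}
In particular $h_j=0$ for $j\ge td$. So $\sigma\le td$, and $\hat x$ depends
only on $x$ and $z_0,\dots,z_{td}$.

\paragraph{Proof of (a).}
All thresholds lie in $[\rho,1-\rho]$. If $x(i)\in\{0,1\}$, then
$\Phi_j(i)=x(i)$ for every $j$, and so $\hat x(i)=x(i)$.

\paragraph{Only one stretch fails.}
We claim that
\begin{equation}\label{eq:disjoint}
h_j>0\ \text{ and }\ |k-j|\ge W\quad\Longrightarrow\quad B_j\cap B_k=\emptyset .
\end{equation}
If $h_j>0$, then $a_j\ge f_j>\mu+2\eta$. One step along the path changes $a_j$
by at most $1/d$, so $g_l=1$ at every position $l$ with $|l-j|\le W$. Hence
$|G_k-G_j|\ge1$. In a coordinate where $z_j$ and $z_k$ agree, the thresholds
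$\theta_j$ and $\theta_k$ therefore differ by at least $8\rho$. In any other
coordinate they differ by at least $1/q-1/(8q)\ge8\rho$. This proves
\eqref{eq:disjoint}.

If $h_j>0$, then $|B_j|>\mu d$ by \eqref{eq:near}. Two disjoint sets of this
size do not fit into $\fr(x)$. Thus
\begin{equation}\label{eq:stretch}
h_j>0\ \text{ and }\ h_k>0\quad\Longrightarrow\quad|j-k|<W .
\end{equation}

\paragraph{Proof of (b).}
Let $k=\lfloor\sigma\rfloor$. If $h_k$ were $1$, the definition of $\sigma$
would give $\sigma\ge k+1$. So $h_k<1$, which means $f_k<\mu+3\eta$.

Consecutive threshold vectors differ by at most $8\rho/W\le\rho$ in every
coordinate but one. Outside that coordinate, if $|x(i)-\theta_k(i)|>2\rho$, then
the roundings at $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$ take the same
value in $\{0,1\}$. So, with at most one exception, each $i\in\fr(\Phi_\sigma)$
has $|x(i)-\theta_k(i)|\le2\rho$, and in particular lies in $B_k$. Hence
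\[
|\fr(\Phi_\sigma)|\le f_kd+1\le(\mu+4\eta)d .
\]
If $H\ge1/2$ or $\sigma=0$, then $\hat x=\Phi_\sigma$ and we are done.

Now suppose that $H<1/2$ and $\sigma>0$. Let $j$ attain the maximum defining
$\sigma$. Then $h_j>0$ and $0<\sigma<j+1-4W$, so both $0$ and $k$ are at most
$j-W$. By \eqref{eq:near} and \eqref{eq:disjoint},
$B_0\cup B_k\subseteq\fr(x)\setminus B_j$, and this set has at most $\mu d$
elements. The set $\fr(\hat x)$ lies in $B_0\cup B_k$, apart from the exception
above and the coordinate where $\lambda_i$ is fractional. So
$|\fr(\hat x)|\le\mu d+2\le(\mu+4\eta)d$.

\paragraph{Proof of (c).}
Assume the event of Lemma~\ref{lem:path}(ii), so that the procedure never gives
up. Let $x,x'$ be two of the inputs, and mark the quantities belonging to $x'$
with primes. We use the whole path for both. Put
\[
\delta=\|x-x'\|/d,\qquad\xi=\delta/(\eta^2\rho).
\]
We have $|a_j-a_j'|\le4q\delta$, and so $|g_j-g_j'|\le4q\delta/\eta$. This
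difference is nonzero for at most $2LW$ positions. Hence
$|G_j-G_j'|\le8Lq\delta/\eta$ and
$\|\theta_j-\theta_j'\|_\infty\le\delta/\eta$. Both $|f_j-f_j'|$ and
$\|\Phi_j-\Phi_j'\|/d$ are then at most
$(\delta+\delta/\eta)/(2\rho)\le\eta\xi$. So, for all $j$ and $s$,
\begin{equation}\label{eq:lip}
|h_j-h_j'|\le\xi,\qquad\|\Phi_s-\Phi_s'\|\le\xi d .
\end{equation}
Along the path, one coordinate of $\Phi_j$ changes by at most $1$ per step, and
the others by at most $4/W$. Thus
\begin{equation}\label{eq:speed}
\|\Phi_{j+1}-\Phi_j\|\le1+4d/W\le5d/W .
\end{equation}

We claim that $\|\hat x-\hat x'\|\le46\,\xi d$. This is trivial if $\xi>1/32$.
If $\lambda=\lambda'=0$, it follows from \eqref{eq:lip}. In the remaining case
$\xi\le1/32$ and one of $H,H'$ exceeds $1/4$, so both exceed $7/32$.

Suppose $\sigma>0$. Let $j$ attain the maximum defining $\sigma$, and let $j^*$
satisfy $h_{j^*}=H$. Then $j+8Wh_j\ge j^*+8WH$, and $j-j^*<W$ by
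\eqref{eq:stretch}. So $h_j>H-1/8>\xi$, and hence $h_j'>0$. Position $j$
therefore takes part in the maximum defining $\sigma'$, which gives
$\sigma'\ge\sigma-8W\xi$. This inequality also holds if $\sigma=0$. By symmetry,
$|\sigma-\sigma'|\le8W\xi$.

Now \eqref{eq:lip} and \eqref{eq:speed} give
$\|\Phi_\sigma-\Phi'_{\sigma'}\|\le41\,\xi d$. Since
$|\lambda-\lambda'|\le4\xi$,
\[
\|\hat x-\hat x'\|\le d\,|\lambda-\lambda'|+\|\Phi_0-\Phi_0'\|
+\|\Phi_\sigma-\Phi'_{\sigma'}\|\le46\,\xi d ,
\]
as claimed. Finally,
$46\,\xi d=46\cdot1024\,\eta^{-4}q\,\|x-x'\|\le Kq\,\|x-x'\|$.
\end{proof}

\subsection{Forecasting in a set of lower dimension}

For the upper bound we run the fixed point algorithm of \cite{KF08}, but flatten
the small coordinates of each forecast before announcing it. The announced
forecasts then touch few vertices.

We use the standard Freudenthal--Kuhn triangulation, also called the edgewise
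subdivision \cite{EG00}, with $N=\lfloor d/\eps\rfloor+1$. Its vertices are the
points of $\Delta_d$ with coordinates in $\frac1N\mathbb Z$. On each cell, every
coordinate stays between two consecutive multiples of $1/N$. Thus the cells have
diameter at most $d/N<\eps$, and $\omega_v(p)>0$ implies
$Nv(i)\in\{\lfloor Np(i)\rfloor,\lceil Np(i)\rceil\}$ for all $i$.

\begin{Lem}\label{lem:upper}
Let $\eps\le1$ and $k\in[d]$. For this triangulation there is a deterministic
forecaster such that, for every $T$ and every sequence,
\[
C_T\le2\Big(1-\frac kd\Big)+\sqrt{\frac{66^d\,\eps^{-k}}{T}} .
\]
\end{Lem}

\begin{proof}
For $x\in\Delta_d$, let $\tau$ be its $k$-th largest coordinate and let
$R=\sum_i\min\{x(i),\tau\}$. Define a continuous map $\pi:\Delta_d\to\Delta_d$
by
\[
\pi(x)(i)=(x(i)-\tau)_++R/d .
\]
At least $k$ coordinates have $\min\{x(i),\tau\}=\tau\ge R/d$. Since $R\le1$,
\begin{equation}\label{eq:flatten}
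\|\pi(x)-x\|=2\sum_i\big(R/d-\min\{x(i),\tau\}\big)_+\le2(1-k/d).
\end{equation}

Let $V'$ be the set of vertices $v$ with $\omega_v(\pi(x))>0$ for some $x$.
Outside some set of $k-1$ coordinates, all coordinates of $\pi(x)$ are equal. So
the vector $\lfloor N\pi(x)\rfloor$ is specified by that set and by $k$
nonnegative integers with sum at most $N$. Each such vector accounts for at most
$2^d$ vertices. Using $N+k\le3d/\eps$ and $d^k/k!\le e^d$, we get
\[
|V'|\le4^d\binom{N+k}{k}\le4^d\,\frac{(3d/\eps)^k}{k!}\le33^d\,\eps^{-k}.
\]

The forecaster keeps auxiliary points $x_t\in\Delta_d$ and announces
$p_t=\pi(x_t)$. Let
\[
S_v^t=\sum_{u\le t}\omega_v(p_u)(X_u-x_u),\qquad
D_t(x)=\sum_v\omega_v(\pi(x))\,S_v^{t-1}.
\]
By Brouwer's theorem there is a point $x_t$ that equals the Euclidean projection
of $x_t+D_t(x_t)$ onto $\Delta_d$. It satisfies
$\langle D_t(x_t),X-x_t\rangle\le0$ for all $X\in\Delta_d$. Hence
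\begin{align*}
\sum_v\|S_v^t\|_2^2-\sum_v\|S_v^{t-1}\|_2^2
&=2\langle D_t(x_t),X_t-x_t\rangle+\sum_v\omega_v(p_t)^2\,\|X_t-x_t\|_2^2\\
&\le2 .
\end{align*}
Only vertices in $V'$ have $S_v^T\ne0$. By Cauchy--Schwarz,
$\sum_v\|S_v^T\|\le\sqrt{2d|V'|T}$. The triangle inequality gives
\[
T\,C_T\le\sum_{t=1}^T\|p_t-x_t\|+\sum_v\|S_v^T\| ,
\]
and the lemma follows from \eqref{eq:flatten} and $2d\le2^d$.
\end{proof}

\section{Proof (of Theorem~\ref{thm:main})}

The choice of parameters rests on three points.
\begin{itemize}
\item If about $md$ fractional coordinates remain at the end, then the response
is supported on outcomes of total forecast probability at most about $m$. The
rate is then at least about $2(1-m)$.
\item The Lipschitz constants of the halving procedures multiply, so the product
of the $q_l$ can be of order $1/\eps$.
\item Procedure $l$ lasts for about $q_l^{\mu_ld}$ rounds. We choose the $q_l$
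so that all the procedures last equally long. When $\alpha<1$ a single procedure
suffices, and nothing is lost in the exponent.
\end{itemize}

Let $\kappa,n,b,\gamma$ be as in the theorem. Choose $m$, and then $\eta>0$,
with
\[
\max\{2^{-n},\,\kappa-\gamma/2\}\le m<\kappa,\qquad
13\eta<\kappa-m,\qquad n\eta<1 .
\]
With $K$ as in Lemma~\ref{lem:halving}, set
\[
c=\frac{\eta^3}{8(2K)^n},\qquad\Lambda=\frac c\eps,\qquad
q_l=\big\lceil\Lambda^{2^{l-n}/b}\big\rceil\quad(l=1,\dots,n).
\]
Take $d\ge8/\eta$, and take $\eps$ so small that every $q_l$ is at least
$64^{2/\eta}$. These requirements depend only on $\alpha$ and $\gamma$.

\begin{Lem}\label{lem:run}
If $T\le\Lambda^{md/b}$, then some run of Algorithm~\ref{alg} satisfies the
hypotheses of Lemma~\ref{lem:response} with $a=m+11\eta$.
\end{Lem}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, assume also that $\eps\le\eta$ and $\eps^{\gamma/2}\le c$. Since
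$c<1$ and $\kappa/b-\gamma/2\le m/b\le1$,
\[
\Lambda^{m/b}\ge c\,(1/\eps)^{\kappa/b-\gamma/2}\ge(1/\eps)^{\kappa/b-\gamma}.
\]
So Lemma~\ref{lem:run} applies. On the run that it provides,
Lemma~\ref{lem:response} gives
\[
C_T\ge2(1-m)-23\eta-2\eps\ge2(1-m)-25\eta>2(1-\kappa)=\alpha .
\]
The forecaster is deterministic, so it makes the same forecasts when the
outcomes of this run are presented as a fixed sequence.

For part 2, apply Lemma~\ref{lem:upper} with $k=\lceil\kappa d\rceil+1$, which
is at most $d$ when $d\ge4/\alpha$. The first term of the bound is at most
$\alpha-2/d$. The second is at most $1/d$ once $T\ge d^2\,66^d\eps^{-k}$. If
$d\ge4/\gamma$ and $\eps^{\gamma/2}\le1/264$, then
\[
d^2\,66^d\eps^{-k}\le264^d\eps^{-\kappa d-2}\le(1/\eps)^{(\kappa+\gamma)d}.
\qedhere
\]
\end{proof}

It remains to analyze the adversary.

\begin{proof}[Proof of Lemma~\ref{lem:run}]
We first check that Lemma~\ref{lem:halving} applies to each $\mathcal H_l$. The
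horizon is admissible, since
\[
q_l^{(\mu_l-\eta)d}\ge\Lambda^{(2^{l-n}/b)\,2^{n-l}md}=\Lambda^{md/b}\ge T .
\]
The inputs of $\mathcal H_1$ are admissible, since $2\mu_1\ge2^nm\ge1$. Those of
$\mathcal H_{l+1}$ are admissible by property (b), since
$\mu_l+4\eta=2\mu_{l+1}$. As $n\eta<1$, there is a run on which the Lipschitz
bound (c) holds for all $n$ procedures. Fix such a run.

\paragraph{The response is a distribution.}
Fewer than $d/(1+\eta)$ outcomes have $p_t(i)>(1+\eta)/d$. So $x_t^0$ has at
least $\eta d/(1+\eta)\ge M$ coordinates equal to $0$. By property (a), so does
$x_t^n$. Thus $\sum_is_t(i)\ge M$, and
\[
\sum_ir_t(i)=\frac1M\min\Big\{M,\sum_is_t(i)\Big\}=1 .
\]

\paragraph{Its support is unlikely.}
By property (b), $|\fr(x_t^n)|\le(m+8\eta)d$. Apart from these coordinates,
$\supp r_t$ contains at most $\lceil M\rceil\le\eta d$ coordinates, each with
$s_t(i)=1$. Every $i\in\supp r_t$ has $x_t^n(i)<1$. By property (a) it also has
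$x_t^0(i)<1$, which means $p_t(i)<(1+2\eta)/d$. Since $m+9\eta\le1$,
\[
p_t(\supp r_t)\le(1+2\eta)(m+9\eta)\le m+11\eta .
\]

\paragraph{It varies slowly.}
The map $s_t\mapsto Mr_t$ is $2$-Lipschitz on $[0,1]^d$. To see this, raise one
coordinate $i$ of the argument by $\delta$. The earlier coordinates of the image
do not change, coordinate $i$ rises by at most $\delta$, and the later ones do
not rise. Their total does not fall, so the later coordinates fall by at most
$\delta$ altogether.

Next, $\|x_t^0-x_u^0\|\le(d/\eta)\|p_t-p_u\|$. Since $\sum_{l=1}^n2^{l-n}=b$, we
also have $\prod_lq_l\le2^n\Lambda$. Therefore, whenever $\|p_t-p_u\|\le2\eps$,
\[
\|r_t-r_u\|\le\frac2M\cdot K^n2^n\Lambda\cdot\frac d\eta\cdot2\eps
=\frac{8(2K)^nc}{\eta^2}=\eta.\qedhere
\]
\end{proof}

\section{Discussion and Open Problems}

For fixed rates below $1$, Theorem~\ref{thm:main} answers the question of
\cite{HK12} on the statistical complexity of weak calibration, to first order in
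the exponent. Put differently, for $\frac12\le\nu<1$ the best rate that can be
guaranteed after $(1/\eps)^{\nu d}$ rounds is $2(1-\nu)+o(1)$. In this range the
rate falls only linearly in $\log T$. We have not settled the following
questions.
\begin{itemize}
\item Is the exponent $1-\alpha/2$ also correct for $1\le\alpha<2$? Our lower
bound loses the factor $b<2$ there, because several halving procedures have to
share the available precision.
\item Lemma~\ref{lem:upper} bounds the number of rounds only, and its forecaster
computes a fixed point in each round. Can the total running time be brought down
to $(1/\eps)^{(1-\alpha/2+o(1))d}$ as well?
\end{itemize}

\end{document}
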